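\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dgw}{d_{\mathrm{GW}}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Match}{\textsc{Match}}
\newcommand{\Improve}{\textsc{Improve}}
\newcommand{\Select}{\textsc{Select}}
\DeclareMathOperator{\dis}{dis}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A $(1+\e)$-Approximation in Almost Linear Time for Gromov-Wasserstein Matching of Stable Low-Dimensional Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
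Quantized Gromov-Wasserstein (GW) matching handles very large metric measure spaces by using distances to a few anchor points. Its error bound is additive, and can far exceed the distance being computed. We show that anchors can deliver a \emph{relative} error guarantee in almost linear time. Suppose that $X$ has bounded doubling dimension and is \emph{stable}: a self-matching of $X$ moves points, in root mean square, by at most a constant times its distortion. Let $Y$ be an arbitrary finite metric measure space. For inputs with $N$ points and polynomial precision, and for fixed $\e>0$, a randomized algorithm finds a matching within a factor $1+\e$ of the global optimum in time $N^{1+o(1)}$. It reads only polylogarithmically many rows of the distance matrices. Under a local form of stability, which permits mirror symmetry, it returns a list of bounded length containing such a matching. If both spaces are point clouds of fixed dimension, the list can be reduced to one matching and the distance itself is approximated. We prove local stability for point clouds whose covariance eigenvalues are separated from each other and from zero, and for all sufficiently fine samples of a closed Riemannian manifold with finite symmetry group. Query lower bounds show that neither the list nor the stability hypothesis can simply be dropped. The constant in the running time is exponential in a polynomial of $1/\e$, the dimension and the stability constant.
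\end{abstract}

\section{Introduction}

Point clouds, meshes and networks can all be described by the distances between their points together with a weight on each point. The Gromov-Wasserstein (GW) distance \cite{memoli,sturm} compares two such \emph{metric measure (mm) spaces} by searching for the probabilistic correspondence, or \emph{matching}, that distorts distances least. The search is a nonconvex quadratic program and is NP-hard \cite{bgp}. On spaces with a million points, even reading the distance matrices is too expensive.

Chowdhury, Miller and Needham \cite{qgw} reached this scale with their quantized GW (qGW) algorithm. It aligns $m$ anchor points globally and then matches the remaining points by their distances to the anchors. Its cost is nearly linear in the number $N$ of points when $m\approx N^{1/3}$, and its error bound is of the order of the diameter of a partition block. On a $d$-dimensional shape this bound is at best of order $N^{-1/(3d)}$. In the basic experiment of \cite{qgw}, a shape is matched with a slightly perturbed copy of itself. The GW distance can then be far smaller than the bound, so the bound does not distinguish good matchings from poor ones. The authors ask which intrinsic properties of a space would lead to better guarantees.

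We identify such a property, and show that it gives a guarantee relative to the global optimum however small the distance is. The algorithm repeatedly requantizes the space around the current matching. Our contributions are as follows.
\begin{enumerate}
\item For a \emph{stable} space $X$ of bounded doubling dimension and an arbitrary space $Y$, both given with polynomial precision, we compute a $(1+\e)$-optimal matching in randomized time $N^{1+o(1)}$ for each fixed $\e$ (Theorem \ref{thm:main}). This is sublinear in the size of the distance matrices.
\item If $X$ is only \emph{locally} stable, we obtain a bounded list containing such a matching. For two point clouds of fixed dimension we obtain a single matching and the distance itself, up to a factor $1+\e$ (Theorem \ref{thm:main}).
\item We prove local stability for point clouds with separated, nonzero covariance eigenvalues (Proposition \ref{prop:pca}). We also prove it for sufficiently fine samples of closed Riemannian manifolds, and of Euclidean shapes not contained in a hyperplane, whenever the symmetry group is finite (Theorem \ref{thm:manifold}).
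\item We show that the list is unavoidable for locally stable spaces, and that the result fails for general doubling spaces, unless a linear number of rows is read (Proposition \ref{prop:lower}).
\end{enumerate}
The results are theoretical, and the constants are too large for direct implementation. Complete proofs are in Appendix \ref{sec:proofs}.

\section{Multiscale Quantized Matching: Theory and Computation}

\subsection{Distances and Stability of Metric Measure Spaces}

\paragraph{Gromov-Wasserstein Distance.} Let $(X,d_X,\mu_X)$ and $(Y,d_Y,\mu_Y)$ be finite metric spaces with fully supported probability measures. Put $N=|X|+|Y|$, and let $\Delta>0$ be the diameter of $X$. For $z=(x,y)$ and $z'=(a,b)$ in $X\times Y$, and measures $\gamma,\sigma$ on $X\times Y$, define
\[
J(z,z')=d_X(x,a)-d_Y(y,b),\qquad B(\gamma,\sigma)=\sum_{z,z'}J(z,z')^2\,\gamma(z)\sigma(z').
\]
The form $B$ is symmetric and bilinear. A \emph{coupling} $\gamma\in\mcC(\mu_X,\mu_Y)$ is a probability measure with marginals $\mu_X$ and $\mu_Y$. Its \emph{loss} is $\GW(\gamma)=B(\gamma,\gamma)$ and its \emph{distortion} is $\dis\gamma=\GW(\gamma)^{1/2}$. The GW distance is
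\[
\delta=\dgw(X,Y)=\min_{\gamma\in\mcC(\mu_X,\mu_Y)}\dis\gamma .
\]
Throughout, $\pi$ denotes a fixed optimal coupling.

\paragraph{Stable Spaces.} The \emph{displacement} of a self-coupling $\omega\in\mcC(\mu_X,\mu_X)$ is
\[
|\omega|=\Big(\sum_{x,x'}d_X(x,x')^2\,\omega(x,x')\Big)^{1/2}.
\]
One always has $\dis\omega\le2|\omega|$. We call $X$ \emph{$\kappa$-stable} if the reverse inequality
\begin{equation}\label{eq:stable}
|\omega|\le\kappa\dis\omega
\end{equation}
holds for every self-coupling. We call $X$ \emph{locally $\kappa$-stable} if \eqref{eq:stable} holds whenever $|\omega|\le\Delta/\kappa$. Local stability permits isolated symmetries, exact or approximate. Both conditions are scale invariant and concern $X$ alone. We say that $X$ has \emph{doubling dimension} at most $d$ if every ball is covered by $2^d$ balls of half the radius.

\paragraph{Model of Computation.} Arithmetic on real numbers, including rounding, has unit cost. We always assume \emph{polynomial precision}: for a fixed constant $c$, all distances are at most $N^c$, distinct points of $X$ are at distance at least $1$, and all masses are multiples of $1/W$ for an integer $W\le N^c$. A \emph{row query} returns the distances from one point to all points of its space. We charge $O(N)$ time for it; on a graph it is one run of Dijkstra's algorithm.

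The algorithm is given $\kappa\ge2$, $d\ge2$ and $\e\in(0,1)$. The letter $C$ denotes a quantity bounded by $\exp((\kappa d/\e)^{O(1)})$, which may change between occurrences. A coupling is \emph{sparse} if it has at most $CN\log N$ atoms.

\begin{theorem}\label{thm:main}
Let $X$ be locally $\kappa$-stable with doubling dimension at most $d$, let $Y$ be any finite mm-space, and assume polynomial precision. There is a randomized algorithm that makes $C\log^{O(1)}N$ row queries, runs in time $CN^{1+o(1)}$, and returns at most $C$ sparse couplings. With probability at least $0.9$, one of them satisfies
\[
\dis\gamma\le(1+\e)\,\dgw(X,Y).
\]
A single coupling with this guarantee can be returned, within the same bounds, in each of the following cases.
\begin{enumerate}
\item[(a)] $X$ is $\kappa$-stable.
\item[(b)] $X$ and $Y$ are subsets of $\R^d$ with the Euclidean distance, given by their coordinates. In this case $\dgw(X,Y)$ is also computed within a factor $1+\e$.
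\end{enumerate}
\end{theorem}

The space $Y$ need not be close to $X$, and neither metric needs to be of negative type. Outside cases (a) and (b), the best member of the list can be found from the full distance matrices in time $CN^2\log^2N$.

\subsection{The Algorithm}\label{sec:algorithm}

\paragraph{Potentials.} The \emph{potential} of a coupling $\sigma$ is $\varphi_\sigma(z)=\|J(z,\cdot)\|_{L^2(\sigma)}$. Thus $B(\gamma,\sigma)=\|\varphi_\sigma\|_{L^2(\gamma)}^2$, and minimizing $B(\cdot,\sigma)$ is an optimal transport problem. Its cost $\varphi_\sigma^2$ is the average, over anchor pairs $(a,b)\sim\sigma$, of the radial cost $(d_X(x,a)-d_Y(y,b))^2$ used in \cite{qgw}.

To compare two couplings $\gamma,\tau$, draw $y\sim\mu_Y$, then independently $x\sim\gamma(\cdot|y)$ and $x'\sim\tau(\cdot|y)$, and put
\[
D(\gamma,\tau)=\big(\E\,d_X(x,x')^2\big)^{1/2}.
\]
Note that $D\le\Delta$, that $D^2$ is affine in each argument, and that $D(\gamma,\gamma)$ need not vanish. In the rest of this section and in Section \ref{sec:bounds}, the spaces satisfy the hypotheses of Theorem \ref{thm:main}.

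\begin{lemma}\label{lem:basic}
Let $\gamma,\sigma,\tau$ be couplings.
\begin{enumerate}
\item[(i)] $D$ satisfies the triangle inequality, $\varphi_\sigma(\cdot,y)$ is $1$-Lipschitz, and $|\varphi_\gamma-\varphi_\sigma|\le D(\gamma,\sigma)$ pointwise. Hence $|B(\gamma,\sigma)^{1/2}-\dis\sigma|\le D(\gamma,\sigma)$.
\item[(ii)] For all $x,x'\in X$ and $y\in Y$,
\[
d_X(x,x')\le\sqrt2\,\kappa\,\|d_X(x,\cdot)-d_X(x',\cdot)\|_{L^2(\mu_X)}\le2\kappa\big(\varphi_\sigma(x,y)+\varphi_\sigma(x',y)\big).
\]
Hence $D(\gamma,\tau)\le2\kappa\big(B(\gamma,\sigma)^{1/2}+B(\tau,\sigma)^{1/2}\big)$.
\item[(iii)] If $D(\gamma,\tau)\le\Delta/\kappa$, or if $X$ is $\kappa$-stable, then $D(\gamma,\tau)\le\kappa(\dis\gamma+\dis\tau)$.
\end{enumerate}
\end{lemma}

\paragraph{Pointed Partitions at All Scales.} As in \cite{qgw}, a \emph{pointed partition} is a partition with a representative point in each block. We use partitions that are fine near a given point and become coarser away from it. They are all drawn from one tree.

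\begin{lemma}\label{lem:tree}
With probability at least $0.99$, using $C\log N$ row queries and time $CN\log^{O(1)}N$, one can construct the following.
\begin{enumerate}
\item[(i)] An embedding of $X$ in a Euclidean space of dimension $O(\kappa^2\log N)$, whose distance $\tilde d$ satisfies $d_X/(2\kappa)\le\tilde d\le d_X$.
\item[(ii)] A rooted tree with leaf set $X$ and at most $CN\log N$ nodes. The \emph{block} of a node is the set of leaves below it, and each block has a representative.
\end{enumerate}
Given $x_0\in X$, $\rho>0$ and $\beta\in(0,1/2]$, one can then find, in time $(\kappa/\beta)^{O(d)}\log^2N$, a partition of $X$ into $(\kappa/\beta)^{O(d)}\log N$ blocks of the tree such that
\begin{equation}\label{eq:blocks}
d_X(x,p)\le\beta\big(\rho+d_X(p,x_0)\big)
\end{equation}
whenever $p$ represents the block of $x$. At most $(\kappa/\beta)^{O(d)}$ of its representatives are \emph{near}, meaning that $\tilde d(p,x_0)\le\rho/\beta$.
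\end{lemma}

The other representatives are called \emph{far}. Let $\widetilde D$ be defined like $D$, with $\tilde d$ in place of $d_X$. For sparse couplings it can be computed in time $CN\log^2N$, from the conditional means and mean squared norms of the embedded points given $y$.

\paragraph{Anchored Matching.} The basic procedure $\Match(\gamma,\rho,\theta)$ takes a sparse coupling $\gamma$, a scale $\rho$ and an accuracy $\theta\in(0,1)$. With $c_0$ a large absolute constant, put
\[
\beta=\frac{\theta}{c_0\kappa^2},\qquad k=\big\lceil c_0\,d\,\kappa^4\beta^{-6}\log(\kappa/\beta)\big\rceil,\qquad n_0=\lceil c_0\beta^{-2}\log N\rceil .
\]
All random draws below are independent.
\begin{enumerate}
\item {\bf Quantize:} For each $y\in Y$ draw $x_y\sim\gamma(\cdot|y)$. Let $\mcP_y$ be the partition of Lemma \ref{lem:tree} for $x_0=x_y$, and let $p_y(x)$ be the representative of $x$ in $\mcP_y$.
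\item {\bf Draw Anchors:} Draw $n_0$ \emph{coarse anchors} from $\gamma$. Draw $k$ further pairs $(u_i,b_i)$ from $\gamma$, and greedily choose a $\beta\rho$-net $A_i$ of the ball of radius $4\sqrt k\rho$ about $u_i$.
\item {\bf Transport:} For each tuple $(a_1,\dots,a_k)\in A_1\times\dots\times A_k$, call the pairs $(a_i,b_i)$ \emph{fine anchors}. For a representative $p$ of $\mcP_y$, average the function
\[
h_{p,y}=J((p,y),\cdot)^2-J((x_y,y),\cdot)^2
\]
over the fine anchors if $p$ is near, and over the coarse anchors if $p$ is far. Round down to a multiple of $\beta\rho^2$ to obtain $\hat c(p,y)$. Output an optimal transport plan from $\mu_X$ to $\mu_Y$ for the cost $\hat c(p_y(x),y)$.
\end{enumerate}

\paragraph{Averaging.} The procedure $\Improve(\gamma,\eta)$, for $\eta\in(0,1)$, uses the parameters
\begin{equation}\label{eq:params}
T=\lceil808\kappa^2/\eta^2\rceil,\qquad M=32\kappa\sqrt T,\qquad \rho_{\min}=\frac1{4\kappa\sqrt{TW}} .
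\end{equation}
For each power of two $\rho\in[\rho_{\min},4N^c]$ it forms lists $\mcL_1,\dots,\mcL_T$. Each list collects the outputs of $\lceil\log_2(2T)\rceil$ independent runs of $\Match(\gamma,M\rho,\eta^2/(16M^2))$. The procedure outputs all averages $(\tau_1+\dots+\tau_T)/T$ with $\tau_t\in\mcL_t$. It repeats this $\lceil\log_2(1/p_0)\rceil$ times, where $p_0$ is a failure probability fixed below, and it also outputs $\gamma$ itself.

A third procedure, $\Select$, picks a nearly best member of a list. It is specified in Lemma \ref{lem:select}.

\paragraph{The Full Algorithm.} One row query gives $\hat\Delta\in[\Delta/2,\Delta]$. Let $\eta=\e/(36\kappa)$, let $T,M,\rho_{\min}$ be as in \eqref{eq:params}, and put
\[
r=\frac{\hat\Delta}{8\kappa^2},\qquad\rho_*=\frac r{2M},\qquad\theta_0=\Big(\frac{\rho_*}{8\kappa\hat\Delta}\Big)^2,\qquad\kappa_1=320\kappa^3M .
\]
Let $L\ge0$ be the least integer with $2^{-L}\rho_*\le\rho_{\min}/2$, and let $p_0=1/(40(L+3))$. Let $\gamma_{\rm init}$ be the northwest corner coupling, which has at most $N$ atoms, all multiples of $1/W$.
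\begin{enumerate}
\item {\bf Global Alignment:} Run $\Match(\gamma_{\rm init},2\hat\Delta,\theta_0)$ seven times.
\item {\bf Local Alignment:} Starting from each output $\gamma_0$ of step 1, do the following for $j=0,\dots,L$. Let $\mcL$ consist of the outputs $\gamma'$ of $\Improve(\gamma_j,\eta)$ with $\widetilde D(\gamma_0,\gamma')\le r$. Set $\gamma_{j+1}=\Select(\mcL,\kappa,\eta)$, or $\gamma_{j+1}=\gamma_j$ if $\mcL$ is empty.
\item {\bf Create List:} Return the couplings $\gamma_{L+1}$, one for each starting point, together with
\[
\Select\big(\Improve(\gamma_{\rm init},\e/(6\kappa_1)),\,\kappa_1,\,\e/3\big).
\]
\end{enumerate}
The last coupling covers the case in which the two spaces are far apart.

\paragraph{Computational Complexity.} The partition $\mcP_y$ varies with $y$, but all its blocks belong to the same tree. Each transport problem is therefore a minimum cost flow problem on a sparse network.

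\begin{proposition}\label{prop:cost}
Suppose that $\gamma$ is sparse, $1/\theta\le(\kappa/\e)^{O(1)}$ and $1/\rho\le(N\kappa/\e)^{O(1)}$. Then $\Match(\gamma,\rho,\theta)$ can be carried out with $C\log N$ row queries in time $CN^{1+o(1)}$. It outputs at most $C$ couplings. Their entries are multiples of $1/W$, and they are sparse with a bound that does not depend on $\gamma$.
\end{proposition}

\subsection{Related Work}

Partitioning was introduced into GW computation in \cite{xu,mrec} and formalized in \cite{qgw}, which is the closest predecessor of this paper. Quantization for GW is studied further in \cite{mss,be}. Other fast methods use slicing or anchors \cite{vayer,sato,shahbazi}, low rank couplings \cite{scetbon}, or entropic solvers of roughly quadratic cost \cite{houry,choromanski}. These methods do not guarantee a loss within a prescribed factor of the global minimum.

Global methods include the cutting plane algorithm of \cite{ryner} for squared Euclidean distances, and the additive approximation scheme of \cite{soubrier} for multilinear costs in fixed dimension. Both solve a dense transport problem in each iteration. Additive schemes for quadratic assignment run in quasi-polynomial time in general \cite{afk}, and in polynomial time for bounded VC dimension \cite{dahan}. For the Gromov-Hausdorff distance, a constant factor approximation in the plane is given in \cite{majhi}. We know of no published subquadratic $(1+\e)$-approximation for GW matching on the classes of spaces in Section \ref{sec:examples}.

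Several of our tools are borrowed. Guessing the optimal solution on a random sample is the exhaustive sampling method of \cite{akk,afk}. Replacing an unknown optimum one slice at a time is the hybrid argument of \cite{ggr}, combined here with Frank-Wolfe steps. Karpinski and Schudy \cite{ks} turned additive into relative guarantees for dense constraint problems in which every wrong label is costly, and Lemma \ref{lem:basic}(ii) plays the role of that condition. The reduction of geometric transport to flows through a hierarchy of clusters follows \cite{agarwal}, and we solve the flow problems using \cite{chen,brand}. Inequality \eqref{eq:stable} is an mm-space analogue of the geometric rigidity estimates of elasticity theory \cite{fjm,kms}.

\section{Theoretical Error Bounds}\label{sec:bounds}

\paragraph{Responding to an Unknown Coupling.} The procedure $\Match$ nearly solves the linearized problem at any nearby coupling $\sigma$, without knowing $\sigma$.

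\begin{lemma}\label{lem:match}
Fix a coupling $\sigma$ with $\dis\sigma\le\rho$ and $D(\gamma,\sigma)\le\rho$. With probability at least $1/2$, some output $\gamma'$ of $\Match(\gamma,\rho,\theta)$ satisfies
\[
B(\gamma',\sigma)\le\min_{\tau\in\mcC(\mu_X,\mu_Y)}B(\tau,\sigma)+\theta\rho^2 .
\]
\end{lemma}

The two kinds of anchors have different roles. Estimating all costs uniformly calls for about $\log N$ anchors, and guessing that many would take polynomial time. For long moves, however, anchors from the known coupling $\gamma$ are accurate enough. For short moves, accuracy on average suffices, and a bounded number of guessed anchors provides it.

\paragraph{From Linear to Quadratic Loss.} For general metrics the GW loss is not concave, so a minimizer of the linearized problem at $\pi$ need not have nearly optimal loss. Averaging several minimizers removes this difficulty. Write
\[
R(\gamma)=\delta+D(\gamma,\pi).
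\]

\begin{lemma}\label{lem:improve}
Let $T,M,\rho_{\min}$ be as in \eqref{eq:params}, and let every atom of $\gamma$ have mass at least $1/(TW)$. With probability at least $1-p_0$, some output $\gamma'$ of $\Improve(\gamma,\eta)$ satisfies
\[
\dis\gamma'\le\delta+\eta R(\gamma),\qquad D(\gamma',\pi)\le MR(\gamma).
\]
If $R(\gamma)<\rho_{\min}$, then $\gamma=\pi$, and one may take $\gamma'=\gamma$.
\end{lemma}

\paragraph{Comparing Matchings.} A loss cannot in general be estimated to relative accuracy from a few rows, since it may come from a single pair of points. The \emph{difference} between the losses of two nearby couplings can be estimated.

\begin{lemma}\label{lem:select}
Let $\mcL$ be a list of sparse couplings, $K\ge1$ and $\eta\in(0,1)$. There is a procedure $\Select(\mcL,K,\eta)$ that makes $(K|\mcL|/\eta)^{O(1)}\log(1/p_0)$ row queries, spends time $CN\log N$ per query, and returns a member of $\mcL$. If $D(\gamma,\gamma')\le K(\dis\gamma+\dis\gamma')$ for all $\gamma,\gamma'\in\mcL$, then with probability at least $1-p_0$ this member has distortion at most $(1+\eta)\min_{\gamma\in\mcL}\dis\gamma$.
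\end{lemma}

Lemmas \ref{lem:improve} and \ref{lem:select} turn closeness to $\pi$ into small loss, and stability turns small loss back into closeness to $\pi$. Together they give
\[
R(\gamma_{j+1})\le3\kappa\delta+\tfrac12R(\gamma_j)
\]
along one of the trajectories, when $\delta$ is small. Only one coupling per trajectory is kept after each round, so the numbers of guesses at the different scales add rather than multiply. This leads to Theorem \ref{thm:main}.

The theorem also controls the recovery error measured in \cite{qgw}. If $X$ is $\kappa$-stable and $\tau$ is any ground truth coupling, then Lemma \ref{lem:basic}(iii) gives $D(\gamma,\tau)\le(2+\e)\kappa\dis\tau$ for a successful output $\gamma$.

\section{Examples}\label{sec:examples}

\paragraph{Point Cloud Matching.} For point clouds there is a sufficient condition that can be checked in linear time.

\begin{proposition}\label{prop:pca}
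Let $X\subset\R^d$ have diameter $\Delta$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance matrix of $\mu_X$, and put $\lambda_{d+1}=0$. If $\lambda_i-\lambda_{i+1}\ge\alpha\Delta^2>0$ for $i=1,\dots,d$, then $X$ is locally $(2/\alpha)$-stable.
\end{proposition}

Subsets of $\R^d$ have doubling dimension $O(d)$. So for fixed $d,\alpha,\e$ and polynomial precision, the GW distance from such a cloud to \emph{any} cloud in $\R^d$ can be computed within a factor $1+\e$ in time $N^{1+o(1)}$.

\paragraph{Geodesic Matching.} The next result covers curved spaces. It also covers Euclidean shapes, such as the cube, whose covariance has repeated eigenvalues.

\begin{theorem}\label{thm:manifold}
Let $(S,d_S)$ and a probability measure $\mm$ on $S$ be one of the following:
\begin{enumerate}
\item[(a)] a closed connected smooth Riemannian manifold with its geodesic distance, with $\mm$ fully supported;
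\item[(b)] a closed ball in $\R^d$, with $\mm$ not concentrated on a hyperplane.
\end{enumerate}
Let $G$ be the group of isometries preserving $\mm$, of $S$ in case (a) and of $\R^d$ in case (b). If $G$ is finite, there are a constant $\kappa$ and a weak neighborhood of $\mm$ such that $(\operatorname{supp}\mu,d_S,\mu)$ is locally $\kappa$-stable for every finitely supported probability measure $\mu$ on $S$ in this neighborhood. If $G$ is trivial, the same holds with ``$\kappa$-stable''.
\end{theorem}

The constant comes from a compactness argument and is not explicit. It does not depend on the number of points or on how evenly they are spaced. In particular, it almost surely applies to all sufficiently large i.i.d.\ samples from $\mm$. Subsets of $S$ have uniformly bounded doubling dimension. Thus, if $G$ is trivial, such a sample can be matched within a factor $1+\e$ to any connected weighted graph with edge set $E$ in time $(N+|E|)^{1+o(1)}$, given polynomial precision and row queries for the sample.

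\paragraph{Symmetric Spaces.} The role of symmetry in Theorem \ref{thm:main} is not an artifact of the proof. Say that an algorithm \emph{succeeds} on a pair with $\dgw(X,Y)=0$ if one of its output couplings has loss zero. Any relative guarantee requires this.

\begin{proposition}\label{prop:lower}
Let $n$ be large and odd. There are two distributions on pairs of $n$-point spaces, with polynomial precision, bounded doubling dimension and $\dgw(X,Y)=0$, for which the following holds for every algorithm making at most $q$ row queries.
\begin{enumerate}
\item[(i)] In the first, $X$ is always locally $144$-stable. An algorithm returning one coupling succeeds with probability at most $1/2+2q/(n-1)$.
\item[(ii)] In the second, an algorithm returning $\ell$ couplings succeeds with probability at most $(\ell+2q)/n$.
\end{enumerate}
\end{proposition}

\section{Discussion}

Pointed partitions and radial costs, the two ingredients of qGW, suffice for nearly optimal matching of stable low-dimensional shapes once the partitions and anchors are allowed to follow the current matching. Three questions remain. The first is whether the enumeration of anchor positions can be replaced by a practical local search with a comparable guarantee. The second is whether almost linear time is possible for point clouds with an approximate continuous symmetry. Proposition \ref{prop:lower} does not rule this out, because its examples are not Euclidean. The third concerns shortest path metrics of meshes. They are allowed for $Y$, but we have not determined when they are stable and so can play the role of $X$.

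\appendix
\section{Proofs}\label{sec:proofs}

We use the standard packing bound: in doubling dimension $d$, an $s$-separated subset of a ball of radius $s'\ge s$ has at most $(2s'/s)^{O(d)}$ points. After the proof of Lemma \ref{lem:tree}, we condition on the success of its construction. The algorithm is stopped if it exceeds its time or query bound, which can happen only if that construction fails.

\subsection{Proof of Lemma \ref{lem:basic}}

(i) The triangle inequality follows from Minkowski's inequality, applied to three draws that are conditionally independent given $y$. The Lipschitz bound follows from $|J((x,y),\cdot)-J((x',y),\cdot)|\le d_X(x,x')$. Next, draw $(a,a',b)$ as in the definition of $D(\gamma,\sigma)$. Then $|J(z,(a,b))-J(z,(a',b))|\le d_X(a,a')$, so $|\varphi_\gamma(z)-\varphi_\sigma(z)|\le D(\gamma,\sigma)$. Taking norms in $L^2(\sigma)$ gives the last claim.

(ii) Let $x\ne x'$ and $P=\|d_X(x,\cdot)-d_X(x',\cdot)\|_{L^2(\mu_X)}$. Start from the diagonal self-coupling. Remove a small mass $t$ from each of $(x,x)$ and $(x',x')$, and add it to each of $(x,x')$ and $(x',x)$. The resulting self-coupling $\omega_t$ has
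\[
|\omega_t|^2=2t\,d_X(x,x')^2,\qquad\GW(\omega_t)=4tP^2+O(t^2).
\]
Local stability applies for small $t$, and letting $t\to0$ gives $d_X(x,x')\le\sqrt2\kappa P$. Since the first marginal of $\sigma$ is $\mu_X$,
\[
P=\|J((x,y),\cdot)-J((x',y),\cdot)\|_{L^2(\sigma)}\le\varphi_\sigma(x,y)+\varphi_\sigma(x',y).
\]
Minkowski's inequality gives the bound on $D$.

(iii) Let $\omega$ be the law of $(x,x')$ in the definition of $D(\gamma,\tau)$. It is a self-coupling of $X$ with $|\omega|=D(\gamma,\tau)$. For an independent copy $(a,a',b)$ of $(x,x',y)$,
\[
d_X(x,a)-d_X(x',a')=J((x,y),(a,b))-J((x',y),(a',b)).
\]
Thus $\dis\omega\le\dis\gamma+\dis\tau$, and \eqref{eq:stable} applies.

\subsection{Proof of Lemma \ref{lem:tree}}

Draw $n_1=O(\kappa^2\log N)$ points $a_i$ from $\mu_X$, and map $x$ to $n_1^{-1/2}(d_X(x,a_i))_i$. For $x\ne x'$, the variables $(d_X(x,a_i)-d_X(x',a_i))^2/d_X(x,x')^2$ lie in $[0,1]$. Their mean is at least $1/(2\kappa^2)$ by Lemma \ref{lem:basic}(ii). By the Chernoff and union bounds, with probability at least $0.99$ their average is at least $1/(4\kappa^2)$ for every pair. This proves (i). The packing bound then holds for $\tilde d$ in the form $(\kappa s'/s)^{O(d)}$.

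For (ii) we use nested nets for $\tilde d$. These are sets $X_j\subset X_{j-1}$ such that $X_j$ is $2^j$-separated and each point of $X_{j-1}$ has a parent in $X_j$ within distance $2^j$. A point of $X_j$ is its own parent. There are $O(\log(\kappa N))$ levels, running from all of $X$ to a single point. In a metric of doubling dimension $d'$ and aspect ratio $\Phi$, such nets can be built with $2^{O(d')}N\log^{O(1)}(2\Phi)$ operations and distance evaluations \cite{kl}. Here $d'=O(d\log\kappa)$. The nodes of the tree are the pairs $(p,j)$ with $p\in X_j$, and $p$ is the representative. Each $x$ in the block of $(p,j)$ has $\tilde d(x,p)\le2^{j+1}$, hence $d_X(x,p)\le4\kappa2^j$.

Given $x_0,\rho,\beta$, descend from the root. Stop at $(p,j)$ if it is a leaf or if $4\kappa2^j\le\beta(\rho+\tilde d(p,x_0))$. The stopping nodes form a partition satisfying \eqref{eq:blocks}. A visited node at which we do not stop satisfies
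\[
\tilde d(p,x_0)<4\kappa2^j/\beta\qquad\text{and}\qquad2^j>\beta\rho/(4\kappa).
\]
By the first inequality and packing, $(\kappa/\beta)^{O(d)}$ nodes are visited on each level. By the second and the nesting of the nets, the representatives of the partition are $\beta\rho/(8\kappa)$-separated. Packing now bounds the number of near representatives.

\subsection{Proof of Proposition \ref{prop:cost}}

Each $A_i$ has $(k/\beta)^{O(d)}$ points, and is found from the rows of $u_i$ and of those points. Hence there are at most $C$ tuples. All costs are determined by the rows of the anchors.

Fix a tuple, and form a network on $Y$ and the nodes of the tree. Give $y$ supply $W\mu_Y(y)$, and give the leaf $x$ demand $W\mu_X(x)$. Direct the tree edges away from the root, with cost zero. Join $y$ to each node of $\mcP_y$ by an arc of cost $\hat c(p,y)/(\beta\rho^2)$, where $p$ is the representative of the node. Give all arcs capacity $W$. The network is acyclic and has at most $CN\log N$ arcs. There is exactly one path from $y$ to $x$, and it passes through the block of $x$ in $\mcP_y$. Thus, up to scaling, couplings give flows of the same cost, and path decompositions of flows give couplings of the same cost.

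We use the following theorem \cite{chen,brand}. On a directed graph with $m$ arcs and polynomially bounded integer demands, capacities and costs, an integral minimum cost flow can be computed deterministically in time $m^{1+o(1)}$. Our data are integers bounded by $(N\kappa/\e)^{O(1)}$. They are polynomially bounded if $N\ge\kappa/\e$, and otherwise any polynomial time flow algorithm takes time at most $C$.

To decompose the flow, process the tree from the leaves upward. At each node, concatenate the children's lists of leaves with unmet demand, and serve the arcs arriving from $Y$ from the front of this list. Flow conservation ensures that enough demand is available. Each assignment exhausts an arc or a leaf. So the time and the number of atoms are at most $CN\log N$.

\subsection{Proof of Lemma \ref{lem:match}}

We use Nemirovski's inequality \cite{nem} in the following form. Let $F$ be a finite family of functions with $|f|\le\bar f$ for all $f\in F$. If $\hat\sigma$ is the empirical measure of $n$ independent samples from $\sigma$, then
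\begin{equation}\label{eq:nem}
\E\max_{f\in F}\Big|\int f\,d(\hat\sigma-\sigma)\Big|^2\le O\Big(\frac{\log(2|F|)}n\Big)\,\|\bar f\|_{L^2(\sigma)}^2 .
\end{equation}
All implied constants in this proof are absolute and independent of $c_0$. Write
\[
\varphi=\varphi_\sigma,\qquad H(x,y)=\varphi(x,y)^2-\varphi(x_y,y)^2,\qquad g_y=J((x_y,y),\cdot),\qquad s_y=\varphi(x_y,y)+\rho .
\]
By Lemma \ref{lem:basic}(i), $g_y$ has norm at most $s_y$ in both $L^2(\sigma)$ and $L^2(\gamma)$. The same lemma gives $B(\gamma,\sigma)^{1/2}\le2\rho$, so
\begin{equation}\label{eq:s}
\E\sum_y\mu_Y(y)s_y^2\le9\rho^2 .
\end{equation}

For the analysis, draw $a_i^*\sim\sigma(\cdot|b_i)$, independently of everything else given $b_i$. The pairs $(a_i^*,b_i)$ are independent samples from $\sigma$. Let $\hat\sigma$ be their empirical measure, and let $\hat\gamma$ be that of the coarse anchors. We have $\E\,d_X(u_i,a_i^*)^2=D(\gamma,\sigma)^2\le\rho^2$. By Markov's inequality, with probability at least $15/16$ every $a_i^*$ lies within $4\sqrt k\rho$ of $u_i$. On this event, fix a tuple with $d_X(a_i,a_i^*)\le\beta\rho$ for all $i$, and let $\hat c$ be its cost.

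We compare $\hat c$ with $H$. Condition on the points $x_y$, and hence on the partitions. For a representative $p$ of $\mcP_y$, write $t=d_X(p,x_y)$ and $f(a,b)=d_X(p,a)-d_X(x_y,a)$. Then
\[
h_{p,y}=f^2+2fg_y,\qquad|f|\le t,\qquad\int h_{p,y}\,d\sigma=H(p,y),\qquad\varphi(p,y)+\rho\le t+s_y .
\]

\emph{Quantization.} If $p=p_y(x)$, then $d_X(x,p)\le\beta(t+s_y)$ by \eqref{eq:blocks}. Since $\varphi(\cdot,y)$ is $1$-Lipschitz,
\begin{equation}\label{eq:quant}
|H(x,y)-H(p,y)|\le3\beta(t+s_y)^2 .
\end{equation}

\emph{Near representatives.} Here $t\le t_0:=2\kappa\rho/\beta$. The functions $h_{p,y}$ are therefore dominated by $t_0(t_0+2|g_y|)$, whose norm in $L^2(\sigma)$ is at most $8\kappa^2s_y^2/\beta^2$. There are $(\kappa/\beta)^{O(d)}$ of them. By \eqref{eq:nem} and the choice of $k$,
\[
Z_y:=\max_{p\text{ near}}\Big|\int h_{p,y}\,d(\hat\sigma-\sigma)\Big|\qquad\text{satisfies}\qquad\E Z_y\le\beta s_y^2 .
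\]
Replacing $a_i^*$ by $a_i$ changes a value $J^2$ by at most $\beta\rho(2|J|+\rho)$. Including the rounding, we get
\begin{equation}\label{eq:near}
|\hat c(p,y)-H(p,y)|\le Z_y+\beta\rho\Big(2t+3\rho+4\int|g_y|\,d\hat\sigma\Big).
\end{equation}

\emph{Far representatives.} Here $\rho<\beta t$. Since $|\varphi_\gamma-\varphi|\le\rho$ at both $(p,y)$ and $(x_y,y)$,
\[
\Big|\int h_{p,y}\,d(\gamma-\sigma)\Big|\le4\rho(t+s_y)\le4\beta(t+s_y)^2 .
\]
By Hoeffding's inequality and a union bound over at most $N^2$ pairs, with probability at least $0.9$ we have $|\int f^2\,d(\hat\gamma-\gamma)|\le\beta t^2$ for all $y$ and all far $p$. The functions $fg_y/t$ are dominated by $|g_y|$. By \eqref{eq:nem} and the choice of $n_0$,
\[
Z'_y:=\max_{p\text{ far}}\frac1t\Big|\int fg_y\,d(\hat\gamma-\gamma)\Big|\qquad\text{satisfies}\qquad\E(Z'_y)^2\le\beta^2s_y^2 .
\]
Using $2tZ'_y\le\beta t^2+(Z'_y)^2/\beta$, and including the rounding, we get
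\begin{equation}\label{eq:far}
|\hat c(p,y)-H(p,y)|\le7\beta(t+s_y)^2+(Z'_y)^2/\beta .
\end{equation}

\emph{Conclusion.} Empty maxima are taken to be zero. Put
\[
e_y=Z_y+(Z'_y)^2/\beta+4\beta\rho\int|g_y|\,d\hat\sigma .
\]
Its conditional expectation is at most $6\beta s_y^2$. By \eqref{eq:s} and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:markov}
\sum_y\mu_Y(y)(\beta s_y^2+e_y)\le630\beta\rho^2 .
\end{equation}
The three events we have used hold together with probability greater than $1/2$. Assume that they do.

For $p=p_y(x)$, inequality \eqref{eq:blocks} gives $t\le2d_X(x,x_y)+\rho$. Lemma \ref{lem:basic}(ii) then gives $t+s_y\le6\kappa(\varphi(x,y)+s_y)$. By \eqref{eq:quant}, \eqref{eq:near} and \eqref{eq:far}, for all $x$ and $y$,
\[
|\hat c(p_y(x),y)-H(x,y)|\le O(\beta\kappa^2)\big(\varphi(x,y)^2+s_y^2\big)+e_y .
\]
Let $b=\sum_y\mu_Y(y)\varphi(x_y,y)^2$. Integrating and using \eqref{eq:markov}, we find that \emph{every} coupling $\tau$ satisfies
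\[
\Big|\sum_{x,y}\hat c(p_y(x),y)\tau(x,y)+b-B(\tau,\sigma)\Big|\le\beta'\big(B(\tau,\sigma)+\rho^2\big),\qquad\beta'=O(\beta\kappa^2).
\]
For large $c_0$ we have $\beta'\le\theta/8$. Let $\tau$ minimize $B(\cdot,\sigma)$, so that $B(\tau,\sigma)\le\GW(\sigma)\le\rho^2$. The output $\gamma'$ for our tuple minimizes the $\hat c$-cost. Therefore
\[
(1-\beta')B(\gamma',\sigma)\le B(\tau,\sigma)+3\beta'\rho^2 .
\]
This first gives $B(\gamma',\sigma)\le5\rho^2$, and then $B(\gamma',\sigma)\le B(\tau,\sigma)+8\beta'\rho^2$, as required.

\subsection{Proof of Lemma \ref{lem:improve}}

Suppose first that $R(\gamma)<\rho_{\min}$. By Lemma \ref{lem:basic}(i), $B(\gamma,\pi)\le R(\gamma)^2$. So each atom $(x,y)$ of $\gamma$ has
\[
\varphi_\pi(x,y)<\sqrt{TW}\rho_{\min}=1/(4\kappa).
\]
For $x'\ne x$ we have $d_X(x,x')\ge1$, so Lemma \ref{lem:basic}(ii) gives $\varphi_\pi(x',y)>1/(4\kappa)$. Thus $\gamma$ sends each $y$ to the unique minimizer of $\varphi_\pi(\cdot,y)$, and $\gamma$ is the unique minimizer of $B(\cdot,\pi)$. The first order optimality condition says that $\pi$ also minimizes $B(\cdot,\pi)$. Hence $\gamma=\pi$, and $\gamma'=\gamma$ satisfies both inequalities.

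Otherwise $\rho_{\min}\le R(\gamma)\le2N^c$, so the procedure tries a scale with $R(\gamma)\le\rho\le2R(\gamma)$. It suffices to show that one repetition at this scale succeeds with probability at least $1/2$. We choose $\tau_t\in\mcL_t$ successively so that the couplings
\[
\sigma_t=\frac{\tau_1+\dots+\tau_t+(T-t)\pi}T
\]
satisfy
\begin{equation}\label{eq:hybrid}
\GW(\sigma_t)\le\delta^2+\frac tT\cdot\frac{\eta^2\rho^2}4 .
\end{equation}
This holds for $\sigma_0=\pi$. Assume it for some $t<T$. Then $\GW(\sigma_t)\le2\rho^2$. Since $\sigma_t\ge\pi/T$ entrywise, we have $B(\pi,\sigma_t)\le T\,\GW(\sigma_t)$. Lemma \ref{lem:basic}(ii), with $\sigma=\sigma_t$, gives
\[
D(\sigma_t,\pi)\le2\kappa(2\rho+2\sqrt T\rho)\le8\kappa\sqrt T\rho .
\]
Hence $\dis\sigma_t$ and $D(\gamma,\sigma_t)$ are both at most $M\rho$. The coupling $\sigma_t$ depends only on $\mcL_1,\dots,\mcL_t$. So by Lemma \ref{lem:match}, with conditional probability at least $1-1/(2T)$, there is $\tau_{t+1}\in\mcL_{t+1}$ with
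\begin{equation}\label{eq:response}
B(\tau_{t+1},\sigma_t)\le\min\{B(\pi,\sigma_t),\GW(\sigma_t)\}+\eta^2\rho^2/16 .
\end{equation}
In particular $B(\tau_{t+1},\sigma_t)\le4\rho^2$. Lemma \ref{lem:basic}(ii) gives $D(\tau_{t+1},\sigma_t)\le8\kappa\rho$, and Lemma \ref{lem:basic}(i) then gives $\dis\tau_{t+1}\le10\kappa\rho$.

Put $\xi=\tau_{t+1}-\pi$. Since $B(\tau_{t+1},\pi)\ge0$, we have $B(\xi,\xi)\le\GW(\tau_{t+1})+\delta^2\le101\kappa^2\rho^2$. By \eqref{eq:response} and the choice of $T$,
\[
\GW(\sigma_{t+1})-\GW(\sigma_t)=\frac2TB(\xi,\sigma_t)+\frac1{T^2}B(\xi,\xi)\le\frac{\eta^2\rho^2}{8T}+\frac{101\kappa^2\rho^2}{T^2}\le\frac{\eta^2\rho^2}{4T}.
\]
This proves \eqref{eq:hybrid} for $t+1$.

All $T$ steps succeed with probability at least $1/2$. Then $\gamma'=\sigma_T$ is an output, and $\dis\gamma'\le\delta+\eta\rho/2\le\delta+\eta R(\gamma)$. The triangle inequality gives $D(\tau_t,\pi)\le16\kappa\sqrt T\rho\le MR(\gamma)$ for each $t$. Since $D^2$ is affine in its first argument, the same bound holds for $\gamma'$.

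\subsection{Proof of Lemma \ref{lem:select}}

To compare $\gamma$ with $\gamma'$, draw $z\sim(\gamma+\gamma')/2$ and compute
\[
Z=2\big(\varphi_{\gamma'}(z)^2-\varphi_\gamma(z)^2\big).
\]
This takes two row queries and one pass through the atoms. By the symmetry of $B$,
\[
\E Z=B(\gamma+\gamma',\gamma'-\gamma)=\GW(\gamma')-\GW(\gamma).
\]
Let $s=\max\{\dis\gamma,\dis\gamma'\}$ and $D=D(\gamma,\gamma')\le2Ks$. Lemma \ref{lem:basic}(i) gives $|Z|\le2D(\varphi_\gamma+\varphi_{\gamma'})$. It also shows that $\varphi_\gamma+\varphi_{\gamma'}$ has norm at most $2s+D\le4Ks$ in both $L^2(\gamma)$ and $L^2(\gamma')$. Hence $(\E Z^2)^{1/2}\le16K^2s^2$.

Put $\zeta=\eta/(2|\mcL|)$. A median of means of $O(K^4\zeta^{-2}\log(|\mcL|/p_0))$ samples estimates $\E Z$ within $\zeta s^2$, with failure probability at most $p_0/|\mcL|$. Keep $\gamma'$ if the estimate is negative, and keep $\gamma$ otherwise. The loss of the coupling kept is at most $(1-\zeta)^{-1}$ times the smaller of the two losses. Scanning the list in this way loses a factor at most $(1-\zeta)^{-|\mcL|}\le1+\eta$.

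\subsection{Proof of Theorem \ref{thm:main}}

\emph{Resources.} The numbers $T,M,\kappa_1$ and the reciprocals of all accuracy parameters are polynomial in $\kappa/\e$. Also $L=O(\log(N\kappa/\e))$. So Proposition \ref{prop:cost} applies to every call of $\Match$. Each call of $\Improve$ makes at most $C\log^2N$ such calls and outputs at most $C\log^2N$ couplings. Every $\gamma_j$ is an output of $\Match$ or an average of $T$ of them. It is therefore sparse, with entries that are multiples of $1/(TW)$. There are at most $C$ starting points. The bounds on time, queries and list length follow.

\emph{Large distance.} Suppose that $\delta>\rho_*/(10\kappa)$. Then $\Delta\le\kappa_1\delta$. So every list satisfies the hypothesis of Lemma \ref{lem:select} with $K=\kappa_1$, and $R(\gamma_{\rm init})\le2\kappa_1\delta$. By Lemmas \ref{lem:improve} and \ref{lem:select}, with probability at least $1-2p_0$ the last coupling in the output has distortion at most $(1+\e/3)^2\delta\le(1+\e)\delta$.

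\emph{Small distance.} Suppose that $\delta\le\rho_*/(10\kappa)$. Lemma \ref{lem:match} applies to the global alignment with $\sigma=\pi$. With probability at least $1-2^{-7}$, some starting point has
\[
B(\gamma_0,\pi)^{1/2}\le\delta+2\hat\Delta\sqrt{\theta_0}=\delta+\rho_*/(4\kappa).
\]
By Lemma \ref{lem:basic}(ii), $R(\gamma_0)\le5\kappa\delta+\rho_*/2\le\rho_*$. We follow this trajectory and write $R_j=R(\gamma_j)$.

A coupling $\gamma'$ with $\widetilde D(\gamma_0,\gamma')\le r$ has $D(\gamma_0,\gamma')\le2\kappa r\le\Delta/(4\kappa)$. The same bound holds for $D(\gamma_0,\pi)$. So Lemma \ref{lem:basic}(iii) applies to any two members of $\mcL\cup\{\pi\}$, and the hypothesis of Lemma \ref{lem:select} holds with $K=\kappa$.

Assume that $R_j\le\rho_*$, and that the calls of $\Improve$ and $\Select$ in round $j$ succeed. The coupling $\gamma'$ of Lemma \ref{lem:improve} has $D(\gamma_0,\gamma')\le\rho_*+M\rho_*\le r$, so it belongs to $\mcL$. Using $\delta\le R_j$, we obtain
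\begin{equation}\label{eq:round}
\dis\gamma_{j+1}\le(1+\eta)(\delta+\eta R_j)\le\delta+3\eta R_j .
\end{equation}
By Lemma \ref{lem:basic}(iii),
\[
R_{j+1}\le\delta+\kappa(2\delta+3\eta R_j)\le3\kappa\delta+R_j/2\le\rho_* .
\]
Induction gives $R_L\le6\kappa\delta+2^{-L}\rho_*\le6\kappa\delta+\rho_{\min}/2$.

If $R_L\ge\rho_{\min}$, then $R_L\le12\kappa\delta$, and \eqref{eq:round} gives $\dis\gamma_{L+1}\le(1+36\kappa\eta)\delta=(1+\e)\delta$. If $R_L<\rho_{\min}$, then the last list contains $\pi$ by Lemma \ref{lem:improve}, so $\dis\gamma_{L+1}\le(1+\eta)\delta$. This includes the case $\delta=0$.

Only the calls on this one trajectory need to succeed. Counting the preprocessing and one further call of $\Select$ below, the failure probability is at most $0.01+2^{-7}+(2L+3)p_0<0.1$.

\emph{Case (a).} Run the algorithm with accuracy $\e/3$, and apply $\Select(\cdot,\kappa,\e/3)$ to its output. The hypothesis of Lemma \ref{lem:select} holds for all couplings, by Lemma \ref{lem:basic}(iii).

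\emph{Case (b).} It suffices to evaluate the loss of a coupling $\gamma$ with $n$ atoms within a factor $1+O(\e)$ in time $Cn\log n$. We can then choose the best member of the list and rescale $\e$. For $z=(x,y)\in\R^{2d}$, put $Q(z)=|x|^2-|y|^2$ and $w(z)=|x|+|y|$. Then
\[
\GW(\gamma)=\sum_{z\ne z'}\frac{Q(z-z')^2}{w(z-z')^2}\,\gamma(z)\gamma(z').
\]
We use a well-separated pair decomposition of the atoms \cite{ck}. In time $(d/\e)^{O(d)}n\log n$, it gives a binary tree of subsets and $(d/\e)^{O(d)}n$ pairs $\{A,A'\}$ of its nodes. Each pair of distinct atoms is covered exactly once, and the diameters of $A$ and $A'$ are at most $\e$ times the distance between them.

The function $w$ is a norm within a factor $\sqrt2$ of the Euclidean norm. So $w(z-z')$ is constant on $A\times A'$ up to a factor $1+O(\e)$. The sum of $Q(z-z')^2\gamma(z)\gamma(z')$ over $A\times A'$ is determined exactly by the moments of degree at most four of $\gamma|_A$ and $\gamma|_{A'}$. These moments are computed for all nodes in one pass up the tree. All terms of the loss are nonnegative, so the total relative error is $O(\e)$.

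\subsection{Proof of Proposition \ref{prop:pca}}

This is an eigenvector perturbation argument in the manner of \cite{dk}. Center $\mu_X$ and use its principal axes as coordinates. Let $\omega$ be a self-coupling. On $L^2(\omega)$, let $A$ and $A'$ be the integral operators whose kernels at $((x,x'),(a,a'))$ are $\langle x,a\rangle$ and $\langle x',a'\rangle$.

The kernel $|x-a|^2-|x'-a'|^2$ has norm at most $2\Delta\dis\omega$ in $L^2(\omega\otimes\omega)$. Centering in both variables is an orthogonal projection, and it sends this kernel to the kernel of $-2(A-A')$. Hence $\|A-A'\|_{\rm HS}\le\Delta\dis\omega$.

The functions $u_i=x_i/\sqrt{\lambda_i}$ are orthonormal eigenfunctions of $A$ with eigenvalues $\lambda_i$, and $A$ vanishes on their orthogonal complement. The same holds for $u_i'=x_i'/\sqrt{\lambda_i}$ and $A'$. The gap assumption gives
\[
\alpha^2\Delta^4\big(1-\langle u_i,u_i'\rangle^2\big)\le\|(A-\lambda_i)u_i'\|^2=\|(A-A')u_i'\|^2 .
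\]
Suppose that $|\omega|\le\alpha\Delta/2$, and note that $\alpha\le1$ since $\lambda_1\le\Delta^2$. Then $\langle u_i,u_i'\rangle\ge0$ for all $i$, because otherwise $|\omega|^2\ge2\lambda_i\ge2\alpha\Delta^2$. Therefore
\[
|\omega|^2=2\sum_i\lambda_i\big(1-\langle u_i,u_i'\rangle\big)\le2\Delta^2\sum_i\big(1-\langle u_i,u_i'\rangle^2\big)\le\frac{2\|A-A'\|_{\rm HS}^2}{\alpha^2\Delta^2}\le\frac{2(\dis\omega)^2}{\alpha^2}.
\]

\subsection{Proof of Theorem \ref{thm:manifold}}

In this proof, constants depend only on $S$ and $\mm$.

\emph{Step 1: finitely many anchors locate every point.} We claim that there are open sets $O_1,\dots,O_s\subset S$ of positive $\mm$-measure and a constant $c_1>0$ such that, for all choices of $a_i\in O_i$ and all $x,x'\in S$,
\begin{equation}\label{eq:locate}
\max_i|d_S(x,a_i)-d_S(x',a_i)|\ge c_1\,d_S(x,x').
\end{equation}
In case (b), take small neighborhoods of $d+1$ affinely independent points of $\operatorname{supp}\mm$. The function $a\mapsto|x-a|^2-|x'-a|^2$ is affine, with gradient $2(x'-x)$. So its modulus at some $a_i$ is at least a constant times $|x-x'|$. Dividing by $|x-a_i|+|x'-a_i|\le2\operatorname{diam}S$ gives \eqref{eq:locate}.

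In case (a), let $\iota$ be the injectivity radius. For $x_0\in S$, take $\dim S$ points at distance $\iota/2$ from $x_0$ in orthonormal directions. The distances to these points are smooth near $x_0$, and their gradients at $x_0$ are orthonormal. They therefore give a bi-Lipschitz chart on a neighborhood of $x_0$, uniformly as the points vary in small open sets. Cover $S$ by finitely many such neighborhoods, and let $\ell$ be a Lebesgue number of the cover. This gives \eqref{eq:locate} when $d_S(x,x')<\ell$. For the other pairs, add to the family a finite cover by nonempty open sets of diameter at most $\ell/4$. An anchor $a$ in the set containing $x$ has $d_S(x',a)-d_S(x,a)\ge d_S(x,x')/2$.

\emph{Step 2: a limit of rescaled displacements.} Suppose that the first assertion of the theorem fails. Then there are finitely supported $\mu_n\to\mm$, and self-couplings $\omega_n$ of $\mu_n$, such that
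\begin{equation}\label{eq:sequence}
0<t_n:=|\omega_n|\to0,\qquad\dis\omega_n/t_n\to0 .
\end{equation}
For large $n$, the masses $\mu_n(O_i)$ are bounded below. By Markov's inequality, for each $i$ there is an atom $(a_i,a_i')$ of $\omega_n$ with $a_i\in O_i$ and
\[
d_S(a_i,a_i')=O(t_n),\qquad\|d_S(x,a_i)-d_S(x',a_i')\|_{L^2(\omega_n(dx,dx'))}=O(\dis\omega_n).
\]
By \eqref{eq:locate}, we have $d_S(x,x')/t_n\le c_2+e_n(x,x')$, where $c_2$ is a constant and $\|e_n\|_{L^2(\omega_n)}\to0$.

Write $x'=\exp_x(t_nv)$ with $|v|=d_S(x,x')/t_n$, and let $\Lambda_n$ be the law of the tangent vector $(x,v)$ under $\omega_n$. Then $\int|v|^2d\Lambda_n=1$, and the last bound shows that $|v|^2$ is uniformly integrable. A subsequence of $\Lambda_n$ therefore converges weakly to a probability measure $\Lambda$ on $\{|v|\le c_2\}$, with base marginal $\mm$ and $\int|v|^2d\Lambda=1$. The support of $\Lambda$ is compact, so it projects onto $\operatorname{supp}\mm$.

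\emph{Step 3: the limit is an infinitesimal isometry.} Let $\Omega=\{(x,a):0<d_S(x,a)<\iota\}$, with $\iota=\infty$ in case (b). The distance is smooth on $\Omega$. Hence, locally uniformly over $\Omega$,
\[
\frac{d_S(\exp_x(t_nv),\exp_a(t_nw))-d_S(x,a)}{t_n}\longrightarrow\langle\nabla_xd_S,v\rangle+\langle\nabla_ad_S,w\rangle .
\]
The left side has norm $\dis\omega_n/t_n\to0$ in $L^2(\Lambda_n\otimes\Lambda_n)$. By weak convergence and continuity,
\begin{equation}\label{eq:killing}
\langle\nabla_xd_S,v\rangle+\langle\nabla_ad_S,w\rangle=0\qquad\text{for all }(x,v),(a,w)\in\operatorname{supp}\Lambda\text{ with }(x,a)\in\Omega .
\end{equation}

In case (a), fix $x_0$ and choose the $\dim S$ points of Step 1, with one vector of $\operatorname{supp}\Lambda$ over each. For $x$ near $x_0$, the corresponding equations \eqref{eq:killing} form a nonsingular linear system for $v$, with coefficients smooth in $x$. So $\operatorname{supp}\Lambda$ is the graph of a smooth vector field $V$. By \eqref{eq:killing}, the flow of $V$ preserves distances smaller than $\iota$. It therefore consists of isometries.

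In case (b), equation \eqref{eq:killing} reads $\langle x-a,v-w\rangle=0$. Choose $(a_i,w_i)\in\operatorname{supp}\Lambda$, for $0\le i\le d$, with the $a_i$ affinely independent. Let $V$ be the affine field with $V(a_i)=w_i$. The quadratic form of its linear part vanishes on all $a_i-a_j$, so by polarization this linear part is antisymmetric. Thus the flow of $V$ consists of isometries. Every $(x,v)\in\operatorname{supp}\Lambda$ satisfies $\langle x-a_i,v-V(x)\rangle=0$ for all $i$, so $v=V(x)$.

\emph{Step 4: the flow preserves the measure.} Let $f$ be smooth. The two marginals of $\omega_n$ agree, so Taylor's formula gives
\[
0=\frac1{t_n}\int\big(f(x')-f(x)\big)\,d\omega_n=\int\langle\nabla f(x),v\rangle\,d\Lambda_n+O_f(t_n).
\]
In the limit, $\int\langle\nabla f,V\rangle\,d\mm=0$. Applying this to the composition of $f$ with the flow shows that the flow preserves $\mm$. Since $\int|V|^2d\mm=1$, the flow is a nontrivial one-parameter subgroup of $G$. This contradicts the finiteness of $G$.

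Finally, let $G$ be trivial and suppose that the second assertion fails. Then there are $\mu_n\to\mm$ and self-couplings $\omega_n$ with $|\omega_n|>n\dis\omega_n$. Every weak limit point of $(\omega_n)$ is a self-coupling of $\mm$ with zero distortion. It is therefore induced by a measure preserving isometry of $\operatorname{supp}\mm$ \cite{memoli}, which in case (b) extends to $\R^d$. This isometry must be the identity, so $|\omega_n|\to0$. Thus \eqref{eq:sequence} holds, which we have shown to be impossible.

\subsection{Proof of Proposition \ref{prop:lower}}

Let $d_0$ be the shortest path metric of the $n$-vertex path in (i), and of the $n$-cycle in (ii). All measures are uniform. For an edge $e$, define $d_e=d_0+1$ on pairs of distinct points, and add a further $1/2$ on the pair $e$. This is a metric with $d_0\le d_e\le3d_0$, so it has bounded doubling dimension.

Choose $e$ uniformly. Independently choose $g$ uniformly among the two symmetries of the path, or among the $n$ rotations of the cycle. Give $X$ the metric $d_e$ and $Y$ the metric $d_{g(e)}$, so that $\dgw(X,Y)=0$. A coupling of zero loss is induced by an isometry $h$. Taking integer parts of distances shows that $h$ is a symmetry of the graph, and then $h(e)=g(e)$. For a fixed $h$, this event has probability $1/n$ in (ii). In (i) it has probability $1/2$, since for odd $n$ the reflection fixes no edge.

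Fix the random choices of the algorithm, and run it for at most $q$ queries with the extra $1/2$ omitted from all answers. This determines a fixed set of rows and, if it halts, a fixed output. The true run differs only if one of these rows belongs to an endpoint of $e$ in $X$, or of $g(e)$ in $Y$. That has probability at most $2q/(n-1)$ in (i), and at most $2q/n$ in (ii). Both probability bounds follow.

It remains to prove local stability in (i). The path with metric $d_0$ is a subset of $\R$ with variance at least $(n-1)^2/12$. By Proposition \ref{prop:pca}, it is locally $24$-stable. Let $\omega$ be a self-coupling with off-diagonal mass $t$. Use the subscript $0$ for quantities computed with $d_0$, so that $t\le|\omega|_0^2$.

Write $d_e=d_0+1+F$, where $F$ is $-1$ on the diagonal, $1/2$ on $e$, and $0$ elsewhere. Draw $(x,x')$ and $(a,a')$ independently from $\omega$. The difference $F(x,a)-F(x',a')$ has modulus at most $3/2$, and it vanishes if both pairs are diagonal. Given either pair, it is nonzero with probability at most $4/n$. Its mean square is therefore at most $18t/n$, and
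\[
\dis\omega\ge\dis_0\omega-\sqrt{18/n}\;|\omega|_0 .
\]
The diameter of $X$ is $n$. If $|\omega|\le n/144$, then $|\omega|_0\le(n-1)/24$, so $\dis_0\omega\ge|\omega|_0/24$. For large $n$ we conclude that $\dis\omega\ge|\omega|_0/48\ge|\omega|/144$.

\end{document}
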